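# A Short Proof of the Regret Bounds for Multi-Armed Bandits with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must one know about a fairness schedule to bound the regret of a bandit algorithm that obeys it? Claure, Chen, Modi, Jung and Nikolaidis analyze two variants of UCB that give every arm a minimum share of the pulls. They treat each variant separately, and their main proof tracks the schedule throughout. We show that this tracking is unnecessary. Whatever pulls are forced on it, the UCB rule chooses an arm with gap $\Delta$ at most $8\ln T/\Delta^2+2$ times in expectation. The proof takes a few lines and uses only Hoeffding's inequality. Their main theorem follows with its stated constants, because its fairness factor is either zero or at least one half. Their second theorem follows from the same estimate.

**Keywords:** Multi-Armed Bandits; Fairness; Upper Confidence Bounds; Regret

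## 1 Introduction

Suppose a robot hands out tasks to people whose skills it must learn on the job. If it cares only about output, it will eventually neglect all but the most skilled person. Claure et al. [3] prevent this by reserving a fraction $v$ of the rounds for each of the $K$ people and letting the Upper Confidence Bound (UCB) rule assign the rest. Their main theorem bounds the regret due to an arm with gap $\Delta_i$ by a constant plus

$$\frac{16\ln T}{\Delta_i}\cdot\frac{1-Kv}{1-(K-1)v}.$$

They obtain the second factor by counting the samples that the reserved rounds have supplied at each time.

Here we prove the theorem without that count. If each block of the schedule leaves $F$ rounds to UCB, the factor equals $F/(F+1)$. For $F=0$ there is no regret, and for $F\ge1$ the factor is at least $1/2$. It therefore suffices to prove the constant $8$ in place of $16$, with no reference to the schedule.

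To do so, we show that once arm $i$ has more than $8\ln T/\Delta_i^2$ samples, each further pull of it has probability at most $2/T$ of being made by the UCB rule. Sections A.1–A.3 of the Appendix contain the whole proof of the main theorem.

## 2 Background

### 2.1 Fairness in Resource Distribution

Fairness in this paper means a lower bound on how often each arm is pulled. Li, Liu and Ji [9] impose such a bound on long-run averages. Claure et al. [3] impose it at all times and study its effect on users' trust. We address only their mathematical results.

### 2.2 Stochastic Multi-Armed Bandits

There are $K\ge2$ arms and $T\ge K$ rounds. The reward vectors $r_t\in[0,1]^K$ are independent and identically distributed, and arm $i$ has mean $\mu(i)$. In round $t$ the learner picks an arm $i_t$ and sees only $r_t(i_t)$. Fix a best arm $i^*$, and write $\mu^*=\mu(i^*)$ and $\Delta_i=\mu^*-\mu(i)\in[0,1]$.

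Let $n_t(i)$ count the pulls of arm $i$ in rounds $1,\dots,t$. The index used in [3] is

$$UCB_t(i)=\frac{1}{n_{t-1}(i)}\sum_{s<t:\ i_s=i}r_s(i)+2\sqrt{\frac{\ln T}{n_{t-1}(i)}}.$$

(The pseudocode in [3] prints $t-1$ as the first denominator. We use the empirical mean, as the text and proofs of [3] do.)

Index rules of this kind go back to Lai and Robbins [7] and Agrawal [1], and our tools come from their later analysis. Comparing two competing indices with $\mu^*$ is part of the proof of Auer, Cesa-Bianchi and Fischer [2]. Summing over an arm's sample count instead of over time appears in Garivier and Cappé [5, Lemma 7]; see also [8, Chapter 8]. Drawing each arm's rewards in advance is standard [8, Section 4.6] and is also done in [3]. The Cauchy–Schwarz step for worst-case bounds is standard too.

Two further works are close to our setting. Degenne, Garcelon and Perchet [4] bound the regret of UCB when extra observations arrive at random. Patil, Ghalme, Nair and Narahari [10] combine UCB with minimum quotas, using a different algorithm and a different notion of regret. Thus it was known that UCB tolerates additional samples. Our contribution is the reduction of the theorems of [3] to one schedule-free estimate, together with a short proof of that estimate with the required constant.

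## 3 Algorithm

Both algorithms of [3] start by pulling each arm once. We call a later pull a *UCB pull* if it is made by the rule $i_t\in\arg\max_i UCB_t(i)$, with ties broken arbitrarily. All other pulls, including the first $K$, are *forced*. The two theorems below are those of [3], with the $\mathcal O(\cdot)$ terms made explicit. Their proofs are in the Appendix.

### 3.1 Strict-rate-constrained UCB Algorithm

**Definition 1.** A *schedule* consists of an integer block length $1/v\ge K$, a set $S\subseteq\{1,\dots,1/v\}$ of size $K$, and a bijection $g:S\to[K]$.

> **Algorithm 1.** Pull each arm once. Cut the remaining rounds into blocks of length $1/v$. At position $s$ of a block, pull arm $g(s)$ if $s\in S$, and make a UCB pull otherwise.

Regret is charged on the set $\mathcal I$ of rounds with a UCB pull:

$$Reg_T=\mathbb E\sum_{t\in\mathcal I}\big(r_t(i^*)-r_t(i_t)\big).$$

Charging the first $K$ rounds as well would add at most $K$.

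**Theorem 1.** *For every schedule, Algorithm 1 satisfies*

$$Reg_T\le\sum_{i:\Delta_i>0}\left[\frac{16\ln T}{\Delta_i}\cdot\frac{1-Kv}{1-(K-1)v}+2(1-Kv)^2\Delta_i\right]+2K.$$

*Moreover, $Reg_T\le\sqrt{TK(8\ln T+2)}$.*

### 3.2 Stochastic-rate-constrained UCB Algorithm

Here $v$ is any real number in $[0,1/K]$.

> **Algorithm 2.** Pull each arm once. In each later round, make a UCB pull with probability $1-Kv$, and otherwise pull a uniformly random arm.

Let $p_t$ be the law of $i_t$ given the past. The benchmark $p^*$ puts mass $v$ on each arm other than $i^*$ and the remaining mass on $i^*$. The regret is

$$Reg_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^K\big(p^*(i)-p_t(i)\big)\mu(i).$$

**Theorem 2.** *Algorithm 2 satisfies*

$$Reg_T\le\sum_{i:\Delta_i>0}\min\left\{\frac{16\ln T}{\Delta_i}+(1-Kv)\Delta_i,\ (1-Kv)\Delta_iT\right\}.$$

*Moreover, $Reg_T\le\sqrt{TK(8\ln T+2)}+K$.*

Both worst-case bounds imply the bound $\mathcal O(\sqrt{TK\ln T}+K\ln T)$ stated in [3].

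## 4 Evaluation

We know of no published proof of Theorem 1 other than the original. The table shows which of its steps disappear.

| Step | Proof in [3] | This proof |
|---|---|---|
| Range of the sample counts at time $t$ | Computed from the blocks | Only $1\le n<T$ is used |
| Inequality linking total pulls to UCB pulls | Derived from the blocks | Not needed |
| Cutoff on the number of pulls | Depends on $v$ and $K$ | $8\ln T/\Delta_i^2$ for every schedule |
| Worst-case bound | Split the arms by gap and tune the split | One use of Cauchy–Schwarz |
| Algorithm 2 | Concentration argument repeated | Same lemma |

One might instead try to transfer a short proof for unconstrained UCB. The proof of [8, Theorem 7.1] tests a suboptimal arm at a single sample size and concludes that the arm never gets past it. Forced pulls invalidate that step.

The "clean event" argument [11, Chapter 1] does tolerate forced pulls. It confines all empirical means to within $\beta\sqrt{\ln T/n}$ of their expectations. With the usual union bound, it allows $(2+\beta)^2\ln T/\Delta_i^2+\mathcal O(T^{2-2\beta^2})$ UCB pulls of arm $i$. Keeping the remainder bounded requires $\beta\ge1$, so the constant is at least $9$. The case $F=1$ would then still need a count over blocks. Our argument reaches $8$ because an overestimate of arm $i$ at one sample size costs only one pull.

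## 5 Discussion

The leading constant falls from $16$ to $8$ for two reasons. One is the accounting by sample size just described. The other is that we apply Hoeffding's inequality to an interval of length $1$, whereas [3] applies it to $[-1,1]$.

Lemma 1 below places no condition on the forced pulls. It therefore also bounds the regret on UCB rounds when arms have different minimum rates, or when the schedule reacts to observed rewards.

### 5.1 Limitations

The argument shows that forced pulls do not spoil the UCB bound. It does not measure how much they help, as [4] and [10] do in their settings. We chose the constant $8$ because Theorem 1 requires it, and we do not claim that it is optimal.

## 6 Conclusion

Both regret theorems of Claure et al. follow from one estimate on UCB under arbitrary forced pulls. In the main theorem, the only relevant feature of the schedule is whether it leaves any round to UCB.

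## Appendix

### A.1 Notations

Let $m_T(i)$ be the number of UCB pulls of arm $i$, and put $R=\sum_i\Delta_i\,\mathbb E\,m_T(i)$.

To estimate $\mathbb E\,m_T(i)$, we may draw $T$ independent rewards for each arm in advance and reveal the $n$-th one at that arm's $n$-th pull. Given the past and the chosen arm, the observed reward has the same law as before, so the law of the run is unchanged. Let $\hat\mu_n(i)$ be the mean of the first $n$ rewards of arm $i$. Whenever that arm has $n$ samples, its index is

$$U_n(i)=\hat\mu_n(i)+2\sqrt{\frac{\ln T}{n}}.$$

### A.2 Auxiliary Theorems and Lemmas

**Theorem 3 (Hoeffding [6]).** *Let $\hat\mu$ be the average of $n$ independent $[0,1]$-valued random variables with mean $\mu$. For $\varepsilon\ge0$, each of the events $\hat\mu\ge\mu+\varepsilon$ and $\hat\mu\le\mu-\varepsilon$ has probability at most $e^{-2n\varepsilon^2}$.*

For $\varepsilon=x\sqrt{(\ln T)/n}$, this bound is $T^{-2x^2}$.

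**Lemma 1.** *Suppose a learner pulls each arm once and then mixes UCB pulls with arbitrary forced pulls, using only its past observations and its own randomness. Then*

$$\mathbb E\,m_T(i)\le\frac{8\ln T}{\Delta_i^2}+2\qquad\text{whenever }\Delta_i>0,\tag{1}$$

$$R\le\sqrt{TK(8\ln T+2)}.\tag{2}$$

*Proof.* Put $u=8\ln T/\Delta_i^2$. For $1\le n<T$, let $A_n$ be the event that the $(n+1)$-st pull of arm $i$ takes place and is a UCB pull. Then $\mathbb E\,m_T(i)=\sum_n\Pr(A_n)$. The terms with $n\le u$ contribute at most $u$, so (1) follows if $\Pr(A_n)\le2/T$ for every $n>u$.

On $A_n$ we have $U_n(i)\ge U_k(i^*)$ for some $1\le k<T$. Hence $U_n(i)\ge\mu^*$ or $U_k(i^*)\le\mu^*$. Since $n>u$ means $\Delta_i>\sqrt{8(\ln T)/n}$, Theorem 3 gives

$$
\begin{aligned}
\Pr(A_n)&\le\Pr\left[\hat\mu_n(i)\ge\mu(i)+(\sqrt8-2)\sqrt{\tfrac{\ln T}{n}}\right]+\sum_{k=1}^{T-1}\Pr\left[\hat\mu_k(i^*)\le\mu^*-2\sqrt{\tfrac{\ln T}{k}}\right]\\
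&\le T^{-2(\sqrt8-2)^2}+T\cdot T^{-8}\ \le\ \frac2T,
\end{aligned}
$$

where the last step uses $\sqrt8-2>0.8$. This proves (1).

For (2), Cauchy–Schwarz, (1) and $\Delta_i\le1$ give

$$R^2\le\Big(\sum_i\mathbb E\,m_T(i)\Big)\Big(\sum_i\Delta_i^2\,\mathbb E\,m_T(i)\Big)\le T\cdot K(8\ln T+2).\qquad\square$$

### A.3 Proof for Algorithm 1

**The regret equals $R$**, because $r_t$ is independent of $i_t$. The worst-case bound of Theorem 1 is therefore (2).

**The fairness factor is zero or at least one half.** Each block has $F=1/v-K$ UCB rounds, and

$$\frac{1-Kv}{1-(K-1)v}=\frac{F}{F+1}.$$

If $F=0$, there are no UCB pulls and $R=0$. If $F\ge1$, then (1) gives

$$R\le\sum_{i:\Delta_i>0}\frac{8\ln T}{\Delta_i}+2K\le\sum_{i:\Delta_i>0}\frac{16\ln T}{\Delta_i}\cdot\frac{F}{F+1}+2K.$$

This proves Theorem 1, even without its terms $2(1-Kv)^2\Delta_i$. $\square$

*Remark (not needed for Theorem 1).* The blocks of [3] require $1/v$ to be an integer. For real $1/v>K$, one can end block $j$ at round $K+\lceil j/v\rceil$ and still force each arm once per block. If $F\ge1$, the proof is unchanged. If $0<F<1$, a UCB pull of arm $i$ with $n\le u$ earlier samples lies in the first $\lfloor u\rfloor$ blocks, which contain at most $uF+1$ UCB rounds. The proof of Lemma 1 then gives $\mathbb E\,m_T(i)\le uF+3$. Since $F\le2F/(F+1)$, Theorem 1 holds for this variant with $3K$ in place of $2K$.

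### A.4 Proof for Algorithm 2

**The forced pulls cancel against the benchmark.** In expectation, the benchmark pulls each suboptimal arm $i$ exactly $vT$ times, while Algorithm 2 pulls it $1+v(T-K)+\mathbb E\,m_T(i)$ times. Hence

$$Reg_T=\sum_{i:\Delta_i>0}\Delta_i\big[(1-Kv)+\mathbb E\,m_T(i)\big].\tag{3}$$

This is at most $R+K$, so (2) gives the worst-case bound of Theorem 2.

**Two bounds on $\mathbb E\,m_T(i)$ give the two terms of the minimum.** Since $2\le8\ln T/\Delta_i^2$, inequality (1) gives $\mathbb E\,m_T(i)\le16\ln T/\Delta_i^2$. The expected total number of UCB pulls is $(1-Kv)(T-K)$, so also $\mathbb E\,m_T(i)\le(1-Kv)(T-1)$. Substituting the smaller of these bounds into each term of (3) proves Theorem 2. $\square$
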